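# Minimax Black-Box Optimization of Shallow Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box optimization in high dimension is usually made feasible by assuming that the objective varies along only a few directions. We drop this assumption and study functions of bounded second-order variation in the Radon domain, that is, one-hidden-layer ReLU networks of bounded norm and arbitrary width. Allowing evaluations outside the feasible set, we determine the minimax simple regret up to universal constants, for every dimension $d$ and every budget $n\ge d^2$. For $n\le e^d$ it is $1/\ln n$ on the unit ball with Euclidean weights, and $\ln(ed/\ln n)/\ln n$ on the cube with $\ell_1$ weights. Any fixed accuracy therefore needs only polynomially many evaluations in $d$. The same rates hold with noise and for recovering the whole function in the uniform norm. Exponentially many evaluations are necessary if they must stay feasible or, on the cube, if the network has a second hidden layer.

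## 1 INTRODUCTION AND MOTIVATION

Optimistic optimization methods such as SOO (Munos, 2011) and SequOOL (Bartlett et al., 2019) search a hierarchical partition of the domain. On Lipschitz functions their regret decays roughly as $n^{-1/d}$, which is uninformative until the budget is exponential in $d$. Sunkara & Tripathy (2025) obtain a better exponent for multi-index functions $g(Ax)$, $A\in\mathbb R^{m\times d}$, by fitting a shallow network and aligning the partition with its weights. Their guarantee needs an exact subspace, and its constant contains the factor $3^dd^{d-m}$. They propose two further directions: noisy evaluations, and functions of bounded second-order variation in the Radon domain.

This class is a natural relaxation of the multi-index model. It allows any number of directions and bounds only their total weight. It can be learned in mean square without a curse of dimensionality (Bach, 2017; Parhi & Nowak, 2023). A small mean-square error does not locate a maximum, however, and a single neuron can hide its peak in an exponentially small part of the domain.

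We show that this obstacle disappears when the constraint applies only to the returned point. This is the situation when a simulator accepts infeasible designs, or when one searches for the worst bounded perturbation of a model's input. A neuron that is almost never active inside the domain is often active farther out, and suitably weighted evaluations there determine the function at every feasible point.

The contributions are as follows.

- We give a non-adaptive algorithm that recovers the function uniformly, and so optimizes it, to accuracy $\varepsilon$. It uses $d\,e^{O(1/\varepsilon)}$ noisy evaluations on the ball and $d\,(2+\varepsilon d)^{O(1/\varepsilon)}$ on the cube.
- We prove matching regret lower bounds for all adaptive randomized algorithms with exact evaluations anywhere in $\mathbb R^d$ (Table 1 and Theorem 4.8).
- To handle exact evaluations, we construct a random network of small norm that acts as noise against every strategy, including finite differences at arbitrarily small scales.
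- We deduce that subexponential budgets suffice on every symmetric convex body, and polynomial budgets on every zonoid.

| Weight norm, domain | Evaluations in the domain | Evaluations in $\mathbb R^d$ (this paper) |
|---|---|---|
| $\ell_2$, unit ball | $1$ | $1/\ln n$ |
| $\ell_2$, $[-1,1]^d$ | $\sqrt d$ | $\sqrt d/\ln n$ |
| $\ell_1$, $[-1,1]^d$ | $1$ | $\ln(ed/\ln n)/\ln n$ |

*Table 1. Minimax regret, up to universal constants, for $d^2\le n\le \frac12e^{d/8}-1$.*

**Related works.** Random embeddings (Wang et al., 2016; Cartis et al., 2021) and subspace estimation (Fornasier et al., 2012) avoid exponential dependence on $d$ when there is an effective subspace. For evaluations inside the domain, exponential lower bounds are known even for one ridge function (Fornasier et al., 2012; Doerr & Mayer, 2019; Dong et al., 2021). The middle column of Table 1 is their argument.

Voigtlaender (2022) finds the uniform recovery rate $n^{-1/d}$ for the Fourier class of Barron (1993), with constants whose dependence on $d$ is not studied. Berner et al. (2023) prove that uniform learning is intractable with two or more hidden layers. Query algorithms with polynomial dependence on $d$ are known for Gaussian mean-square error (Chen et al., 2021; Diakonikolas et al., 2023). Their cost grows with the width or the number of indices. We know of no earlier width-independent polynomial bound for optimization or uniform recovery in our classes.

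Several of our tools come from elsewhere. Passing from $L^2$ to $L^\infty$ by approximating point evaluations is the duality of Chen et al. (2023). Matching Cauchy variables to the $\ell_1$ norm follows Indyk (2006), and we temper their tails with the normal inverse Gaussian law (Barndorff-Nielsen, 1997). Majority amplification, Hermite expansions and medians of means are standard. The bump in Lemma 4.4 is due to Wojtowytsch (2022), and Lemma 4.5 adapts the pattern matrix method of Sherstov (2011). Lemma 4.6 combines projections of finite sets onto a line (Matoušek, 1990) with a cluster decomposition in the spirit of Fefferman & Klartag (2009).

## 2 PROBLEM SETUP & FUNCTION CLASSES

An algorithm evaluates $f:\mathbb R^d\to\mathbb R$ at $n$ points of $\mathbb R^d$, chosen adaptively and possibly at random. It returns a point $\hat x$ of a compact set $\mathcal X$. The simple regret and the minimax regret over a class $\mathcal F$ are

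$$r_n=\max_{\mathcal X}f-f(\hat x),\qquad R_n(\mathcal F,\mathcal X)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\,r_n .$$

Evaluations are exact unless stated otherwise. *Noisy* evaluations carry independent additive errors of mean zero and variance at most one.

Throughout, $d\ge2$ and $q\in\{1,2\}$. Let $\mathcal X_1=[-1,1]^d$ and let $\mathcal X_2$ be the Euclidean unit ball, so that $\max_{x\in\mathcal X_q}w^\top x=\|w\|_q$. Let $\sigma(t)=\max\{t,0\}$.

**Definition 2.1.** Consider representations

$$f(x)=a+v^\top x+\int\big[\sigma(w^\top x+b)-\sigma(b)\big]\,\mu(dw,db),\qquad x\in\mathbb R^d,\tag{1}$$

where $\mu$ is a finite signed measure on $\{\|w\|_q=1\}\times\mathbb R$. Let $\|f\|_{(q)}$ be the infimum of $|a|+\|v\|_q+\|\mu\|_{TV}$ over them, and let $\mathcal F_q=\{f:\|f\|_{(q)}\le1\}$.

By homogeneity, a neuron $c\,\sigma(w^\top x+b)$ contributes $|c|\,\|w\|_q$ to $\|\mu\|_{TV}$. For $q=2$, the least $\|\mu\|_{TV}$ is the second-order variation in the Radon domain (Ongie et al., 2020; Parhi & Nowak, 2023). For $q=1$ it is the $\ell_1$ path norm, with biases not counted. Every $f\in\mathcal F_q$ is bounded by one on $\mathcal X_q$ and is 1-Lipschitz in the norm whose unit ball is $\mathcal X_q$.

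With exact evaluations, the bound on the affine part is only a normalization. Subtracting the affine function that agrees with $f$ at $0,e_1,\dots,e_d$ leaves $a=0$ and $\|v\|_q\le\|\mu\|_{TV}$.

**Example 2.2.** If $A$ has orthonormal rows and $\|g\|_{(2)}\le1$, then $g(Ax)$ belongs to $\mathcal F_2$, whatever the number of rows. So does any average of such functions with different matrices $A$.

**Example 2.3.** For a graph with edge set $E$, the function $\frac1{4|E|}\sum_{\{i,j\}\in E}|x_i-x_j|$ belongs to $\mathcal F_1$. Maximizing it on the cube is the maximum cut problem.

We use a standard **hiding argument** three times. Suppose a random $f$ is nonzero with probability at most $1/(2n+2)$ at each point that the algorithm may evaluate or return. With probability at least $1/2$, it vanishes at all $n+1$ points chosen in a run on the zero function. On that event the run on $f$ is identical, and $f(\hat x)=0$.

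**Proposition 2.4.** *Let $\Lambda\ge1$. Suppose all evaluations lie within $\Lambda$ times the Euclidean radius of $\mathcal X_q$ from the origin. If $2n+2\le e^{d/(8\Lambda^2)}$, then $\mathbb E\,r_n\ge1/4$ on $\mathcal X_q$ for some $f\in\mathcal F_q$.*

*Proof.* Take $f(x)=\sigma(s^\top x/\|s\|_q-1/2)$ with $s$ uniform on $\{\pm1\}^d$. Its maximum is $1/2$. By Hoeffding's inequality, it is nonzero at any permitted point with probability at most $e^{-d/(8\Lambda^2)}$. ∎

For $q=1$, the function $\sqrt d\,f$ lies in $\mathcal F_2$, which gives the remaining entry of the middle column of Table 1. The restriction to one hidden layer is also needed.

**Example 2.5.** The function $\sigma(1/4-\|x-s\|_1/d)$ is a network with two hidden layers and path norm two. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ vectors $s\in\{\pm1\}^d$ at pairwise $\ell_1$ distance at least $d/2$. No two of the resulting functions are nonzero at the same point of $\mathbb R^d$. Hence the minimax regret on the cube is at least $1/8$ when $2n+2\le e^{d/8}$, even with unrestricted evaluations.

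## 3 PROPOSED ALGORITHMS FOR BLACK-BOX OPTIMIZATION

We seek a single distribution for the evaluation point $Z$, together with weights $W_x$, such that $\mathbb E[W_xf(Z)]\approx f(x)$ for all $x\in\mathcal X_q$.

**Sampling distribution.** Fix an integer $k\ge2$. Put $\theta=1$ if $q=2$, and $\theta=\min\{1,k/d\}$ if $q=1$. Expand the majority polynomial as

$$M(p)=\mathbb P\big(\mathrm{Bin}(2k,p)\ge k\big)=\sum_{\ell=k}^{2k}c_\ell\,p^\ell,\qquad \Gamma=\sum_\ell|c_\ell| .$$

Draw $\ell$ with probability $|c_\ell|/\Gamma$. Then choose variances $V_1,\dots,V_d$ as follows.

- If $q=2$, set $V_i=18^2\ell/k^2$.
- If $q=1$, draw them independently from the inverse Gaussian density

$$\frac{\lambda}{\sqrt{2\pi v^3}}\exp\Big(-\frac{(\lambda-\alpha v)^2}{2v}\Big),\quad v>0,\qquad \lambda=\frac{18\ell}k,\quad\alpha=\frac\theta{36}.\tag{2}$$

Finally, draw $Z\sim\mathcal N(0,\operatorname{diag}V)$. For $q=1$, its coordinates behave like Cauchy variables with damped tails. Sparse and dense weight vectors of equal $\ell_1$ norm then see inputs of comparable size.

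**Weights.** Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials and let $t_x=(\sum_ix_i^2/V_i)^{1/2}$. Define

$$H_x=\sum_{j=0}^{k-1}\frac{t_x^{\,j}}{j!}\,\mathrm{He}_j\Big(\frac1{t_x}\sum_i\frac{x_iZ_i}{V_i}\Big),\qquad W_x=\Gamma\operatorname{sgn}(c_\ell)\,H_x,$$

with $H_x=1$ when $x=0$. The factor $H_x$ is a truncated likelihood ratio that moves the center of $Z$ to $x$. The signed mixture over $\ell$ cancels most of the smoothing caused by the spread of $Z$.

**Two-stage algorithm.** The first stage builds a surrogate, and the second maximizes it without further evaluations. In both algorithms below, distances are measured in the norm whose unit ball is $\mathcal X_q$.

> **Algorithm 1: Optimization through a uniform surrogate**
>
> **Require:** compact $\mathcal X\subseteq\mathcal X_q$, integer $k\ge2$, $\delta\in(0,1)$.
>
> 1. Set $T=\lceil16k^2(150/\theta)^{2k}\rceil$ and $K=\lceil d\log_2(3k)+\log_2(1/\delta)\rceil$.
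> 2. Draw $K$ groups of $T$ independent triples $(\ell,V,Z)$. Obtain an evaluation $Y$ at each $Z$.
> 3. Take a maximal $1/k$-separated subset $\mathcal G$ of $\mathcal X$. For $x\in\mathcal G$, let $\hat f(x)$ be the median of the group averages of $W_xY$, clipped to $[-1,1]$.
> 4. Extend $\hat f$ to $\mathcal X$ by its value at a nearest point of $\mathcal G$.
> 5. **Return** $\hat f$ and a maximizer $\hat x$ of $\hat f$ on $\mathcal G$.

**Large budgets.** When $n$ exceeds $18^d$, we apply the same procedure in each cell of a cover.

> **Algorithm 2: Cellwise optimization with exact evaluations**
>
> 1. Set $h=18n^{-1/d}$ and take a maximal $h$-separated subset of $\mathcal X$.
> 2. For each of its points $y$, run Algorithm 1 with budget $\lfloor e^d\rfloor$ on $x\mapsto(f(y+hx)-f(y))/h$ over $\mathcal X_q\cap h^{-1}(\mathcal X-y)$, with the parameters of Appendix B.8. Call the result $\hat x_y$.
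> 3. Evaluate $f$ at each candidate $y+h\hat x_y$ and **return** the best.

## 4 THEORETICAL ANALYSIS

We first bound the bias and variance of the weights. We then give two lower bounds, one based on bumps and one on a planted signal. Complete proofs are in Appendix B. The letters $c,C$ denote positive universal constants.

**Lemma 4.1.** *For all $x\in\mathcal X_q$ and $\omega\in\mathbb R^d$,*

$$\big|\mathbb E[W_xe^{i\omega^\top Z}]-e^{i\omega^\top x}\big|\le5\min\{1,(18\|\omega\|_q/k)^2\}.\tag{3}$$

*Consequently, $|\mathbb E[W_xf(Z)]-f(x)|\le58/k$ for all $f\in\mathcal F_q$.*

*Proof sketch.* The expectation is a frequency cutoff multiplied by a Taylor polynomial of $e^{i\omega^\top x}$. The cutoff is close to one at low frequencies, and it suppresses the Taylor remainder at high frequencies. See Appendix B.1.

**Lemma 4.2.** *For $f\in\mathcal F_q$, $x\in\mathcal X_q$ and a noisy evaluation $Y$ at $Z$, we have $\mathbb E[W_x^2Y^2]\le(150/\theta)^{2k}$.*

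*Proof sketch.* Given $V$, the weight is a polynomial of degree less than $k$ in one Gaussian variable. Its moments depend only on $t_x$, whose exponential moments we can bound explicitly. See Appendix B.2.

**Proposition 4.3.** *Algorithm 1 uses at most $(d+\ln(1/\delta))(C/\theta)^{2k}$ evaluations, which may be noisy. For each $f\in\mathcal F_q$, with probability at least $1-\delta$,*

$$\sup_{\mathcal X}|\hat f-f|\le60/k\qquad\text{and}\qquad r_n\le120/k .$$

From now on, let $n\ge d^2$ and $L=\min\{d,\ln n\}$.

**Lemma 4.4.** *Each of $R_n(\mathcal F_2,\mathcal X_2)$, $d^{-1/2}R_n(\mathcal F_2,\mathcal X_1)$ and $R_n(\mathcal F_1,\mathcal X_1)$ is at least $c\,n^{-1/d}/L$.*

*Proof sketch.* In dimension $m$, a network of bounded norm can form a bump of height $c/m$ supported in the unit ball. We hide a rescaled bump in a subspace of dimension $m\approx L$. See Appendix B.4.

For $\mathcal F_1$, this misses a factor $\ln(ed/L)$. We recover that factor with a signal spread over very many sparse neurons. Write $\langle z\rangle=(1+\|z\|_2^2)^{1/2}$ and

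$$[\phi]=\max_{0\le j\le3}\ \sup_z\ \langle z\rangle^j\,\|\nabla^j\phi(z)\| .$$

For a finitely supported signed measure $\nu$, write $\nu(\phi)=\int\phi\,d\nu$, and let $\|\nu\|_*$ be the supremum of $|\nu(\phi)|$ over $\phi\in C^3(\mathbb R^d)$ with $[\phi]\le1$.

**Lemma 4.5.** *There is a universal $\gamma>0$ with the following property. Let $m\le d$ be odd, and put $\Delta=2^m\lfloor d/m\rfloor^{-\gamma m}$. There are functions $F_s$, $s\in\{\pm1\}^d$, with $\|F_s\|_{(1)}\le4$ and $F_s(s)\ge1/(4m)$, such that for uniform $s$,*

$$\mathbb E_sF_s(z)^2\le\Delta/m^2,\qquad \mathbb E_s\,\nu(F_s)^2\le d^{C}\Delta\,\|\nu\|_*^2$$

*for every $z\in\mathbb R^d$ and every finitely supported $\nu$.*

*Proof sketch.* We weight $m$-sparse neurons by a dual polynomial for majority. Two supports contribute orthogonal functions of $s$ unless they overlap in at least $\gamma m$ coordinates. See Appendix B.5.

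Small values alone do not defeat exact evaluations. The next lemma supplies the noise from within the function class.

**Lemma 4.6.** *There is a centered Gaussian process $\Xi$ on $\mathbb R^d$ with $\mathbb E\|\Xi\|_{(1)}\le1$ such that every signed measure $\nu$ supported on at most $n$ points satisfies*

$$\operatorname{Var}\nu(\Xi)\ge n^{-C}\,\|\nu\|_*^2 .$$

*Proof sketch.* On any $n$ points, a smooth function can be interpolated by ridge functions along a fixed polynomial-size list of directions. Their third derivatives are polynomially bounded, however close the points are. We place a twice-integrated Brownian motion along each direction. See Appendix B.6.

**Proposition 4.7.** *There is a universal $C_0$ such that $R_n(\mathcal F_1,\mathcal X_1)\ge1/(160m)$ whenever $m\le d$ is odd and $\Delta\le n^{-C_0}$.*

*Proof sketch.* No algorithm can reliably distinguish $F_s+\Xi/(128m)$ from $\Xi/(128m)$. See Appendix B.7.

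These bounds combine into the main result.

**Theorem 4.8.** *For all $d\ge2$ and $n\ge d^2$, with $L=\min\{d,\ln n\}$ and universal implied constants,*

$$R_n(\mathcal F_2,\mathcal X_2)\asymp\frac{n^{-1/d}}{L},\qquad R_n(\mathcal F_2,\mathcal X_1)\asymp\frac{\sqrt d\;n^{-1/d}}{L},\qquad R_n(\mathcal F_1,\mathcal X_1)\asymp\frac{\ln(ed/L)\;n^{-1/d}}{L}.$$

*For $n\le e^d$, the same rates hold with noisy evaluations and for the minimax expected error of uniform recovery on the domain. In this range they are attained by non-adaptive evaluations.*

When $n\le e^d$, the factor $n^{-1/d}$ lies in $[1/e,1]$. The Lipschitz exponent $-1/d$ thus takes over only after the regret on $(\mathcal F_q,\mathcal X_q)$ has already fallen to order $1/d$. Before that point, Algorithm 1 on the ball evaluates at root-mean-square distance $O(\sqrt{d/\ln n})$. This is the order that Proposition 2.4 requires even for regret below $1/4$.

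**Corollary 4.9.** *Let $\mathcal K\subset\mathbb R^d$ be an origin-symmetric convex body, and use the norm $\max_{x\in\mathcal K}w^\top x$ in Definition 2.1. For $\varepsilon\in(0,1)$, expected regret $\varepsilon$ on $\mathcal K$ is attainable with $e^{O(\sqrt d/\varepsilon)}$ noisy evaluations. If $\mathcal K$ is a zonoid, such as an $\ell_p$ ball with $p\ge2$, then $d^{O(1/\varepsilon)}$ suffice.*

## 5 DISCUSSION AND CONCLUSION

A bound on the norm of a shallow network can replace an effective subspace in black-box optimization. Neither the width nor a subspace dimension enters the guarantee. The upper bounds also hold for Barron's Fourier class, that is, real functions $a+\int(e^{i\omega^\top x}-1)\,\mu(d\omega)$ with $|a|+\int\|\omega\|_q\,d|\mu|\le1$. For these, (3) gives bias at most $90/k$, and the remaining steps are unchanged.

Our results count evaluations and do not bound running time. The second stage of Algorithm 1 is an exhaustive search. For $\mathcal F_1$, some inefficiency is to be expected, since Example 2.3 and Håstad (2001) make small constant regret NP-hard. The constants are large, and we report no experiments. The norm bound must also hold outside the feasible set, where the evaluations are made.

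We leave open the sharp rates for $n<d^2$, and whether polynomial budgets suffice on every convex body.

## A Notation and cited facts

Derivatives are measured in the Euclidean operator norm, and $\circ$ is the coordinatewise product of vectors. We use the following known results.

1. **Packing.** For $h\le1$, an $h$-separated subset of the unit ball of a norm on $\mathbb R^d$ has at most $(3/h)^d$ points.
2. **Hypercontractivity.** A polynomial $H$ of degree at most $k$ in a Gaussian variable satisfies $\mathbb EH^4\le9^k(\mathbb EH^2)^2$.
3. **Bernstein (1914).** Every polynomial of degree at most $m$, $m\ge1$, is at uniform distance at least $c/m$ from $|t|$ on $[-1,1]$.
4. **Paturi (1992).** There is $\gamma>0$ such that, for odd $m$, no polynomial of degree less than $\gamma m$ approximates $\operatorname{sgn}(\sum_i\tau_i)$ within $1/3$ on $\{\pm1\}^m$.
5. **John's theorem and Talagrand (1990).** An origin-symmetric convex body $\mathcal K\subset\mathbb R^d$ satisfies $\mathcal K\subseteq\mathcal E\subseteq\sqrt d\,\mathcal K$ for a centered ellipsoid $\mathcal E$. If $\mathcal K$ is a zonoid, that is, a limit of linear images of cubes, then $\mathcal K\subseteq U[-1,1]^N\subseteq2\mathcal K$ for some linear map $U$ and $N\le Cd\ln d$.

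## B Proofs

### B.1 Proof of Lemma 4.1

**The majority polynomial.** For $p\in[0,1]$,

$$\Gamma\le9^k,\qquad M(p)\le(4p)^k,\qquad1-M(p)\le4(1-p)^2.\tag{4}$$

The first bound follows by expanding $\sum_{j\ge k}\binom{2k}jp^j(1-p)^{2k-j}$. The second is a union bound over sets of $k$ successes. The third is Markov's inequality for the number of pairs of failures, since $\binom{2k}2\le4\binom{k+1}2$.

**The characteristic function of $Z$.** The density (2) integrates to one for all positive parameters. Hence, if $V_1$ has that density and $0\le2y<\lambda^2$,

$$\mathbb E\exp\Big(-\frac{\xi^2V_1}2+\frac y{V_1}\Big)=\frac\lambda{\lambda'}\,e^{\lambda\alpha-\lambda'\alpha'},\qquad\lambda'=\sqrt{\lambda^2-2y},\quad\alpha'=\sqrt{\alpha^2+\xi^2}.\tag{5}$$

Put $u=18\|\omega\|_q/k$. In both cases, $\mathbb E[e^{-\frac12\sum_iV_i\omega_i^2}\mid\ell]=e^{-\ell\Psi}$, where

$$\Psi=\frac{u^2}2\quad(q=2),\qquad\Psi=\frac{18}k\sum_i\Big(\sqrt{\alpha^2+\omega_i^2}-\alpha\Big)\quad(q=1).$$

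For $q=1$ we have $u-18\alpha d/k\le\Psi\le u$ and $18\alpha d/k\le1/2$. Therefore, in both cases,

$$\Psi\ge u-\tfrac12,\qquad0\le1-e^{-\Psi}\le u.\tag{6}$$

**Proof of (3).** Condition on $(\ell,V)$, and let $G=t_x^{-1}\sum_ix_iZ_i/V_i$, which is standard normal. The likelihood ratio of $\mathcal N(yx,\operatorname{diag}V)$ to $\mathcal N(0,\operatorname{diag}V)$ is

$$e^{yt_xG-y^2t_x^2/2}=\sum_{j\ge0}\frac{(yt_x)^j}{j!}\mathrm{He}_j(G),$$

with convergence in $L^2$. Multiply by $e^{i\omega^\top Z}$, take expectations, and compare coefficients of $y^j$. Averaging over $(\ell,V)$ then gives

$$\mathbb E[W_xe^{i\omega^\top Z}]=M(e^{-\Psi})\sum_{j<k}\frac{(i\omega^\top x)^j}{j!}.$$

This identity also holds for $x=0$. The same comparison, with $k\ge2$ and $\sum_\ell c_\ell=1$, gives $\mathbb EW_x=1$ and $\mathbb E[W_xZ]=x$.

The Taylor remainder of $e^{i\omega^\top x}$ is at most $\|\omega\|_q^k/k!\le(eu/18)^k$. By (4) and (6), the left side of (3) is therefore at most

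$$\min\{1,4u^2\}+\Big(\frac{4e^{3/2}}{18}\,ue^{-u}\Big)^k\le5\min\{1,u^2\},$$

because $4e^{3/2}<18$ and $k\ge2$.

**ReLU neurons.** We have

$$\sigma(t)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\xi t}{\xi^2}\,d\xi .$$

The weights reproduce affine functions exactly. For $\|w\|_q=1$, (3) thus gives

$$\big|\mathbb E[W_x\sigma(w^\top Z+b)]-\sigma(w^\top x+b)\big|\le\frac5\pi\int_0^\infty\frac{\min\{1,(18\xi/k)^2\}}{\xi^2}\,d\xi=\frac{180}{\pi k}<\frac{58}k .$$

Integrating against $\mu$ finishes the proof. Fubini's theorem applies because $W_x$ and $Z$ have finite fourth moments, as shown next. ∎

### B.2 Proof of Lemma 4.2

By orthogonality of the Hermite polynomials,

$$\mathbb E[H_x^2\mid\ell,V]=\sum_{j<k}\frac{t_x^{2j}}{j!}\le\theta^{-k}e^{\theta t_x^2}.$$

We claim that $\mathbb Ee^{2\theta t_x^2}\le2^k$. For $q=2$, this follows from $t_x^2\le k/324$. For $q=1$, we have $t_x^2\le\sum_i1/V_i$. Apply (5) with $\xi=0$ and $y=2\theta$. Since $\lambda\ge18$ and $\alpha\le1/36$,

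$$\ln\mathbb E[e^{2\theta/V_i}\mid\ell]\le\frac{4\theta}{\lambda^2}+\frac{4\alpha\theta}\lambda\le\theta\ln2 .$$

The claim follows from conditional independence and $\theta d\le k$. Hypercontractivity and (4) now give

$$\sqrt{\mathbb EW_x^4}\le\sqrt{9^{4k}\,9^k\,\theta^{-2k}\,2^k}\le(344/\theta)^k .$$

For $\|w\|_q=1$, we have $\mathbb E(w^\top Z)^4\le\mathbb EZ_1^4=3\,\mathbb EV_1^2$. This uses rotation invariance for $q=2$ and Minkowski's inequality for $q=1$.

For $q=2$, $V_1\le324$. For $q=1$, the density (2) has second moment $\lambda^2/\alpha^2+\lambda/\alpha^3\le2\cdot36^4\theta^{-3}$. The integrand in (1) is at most $|w^\top x|$ in absolute value, so Minkowski's inequality gives $\sqrt{\mathbb Ef(Z)^4}\le3175\,\theta^{-3/2}$. Using $k\ge2$,

$$\mathbb E[W_x^2Y^2]\le\sqrt{\mathbb EW_x^4}\,\Big(\sqrt{\mathbb Ef(Z)^4}+1\Big)\le(344/\theta)^k(57/\theta)^k\le(150/\theta)^{2k}.\qquad∎$$

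### B.3 Proof of Proposition 4.3

Fix $x\in\mathcal G$. By Lemma 4.2 and Chebyshev's inequality, a group average misses $\mathbb E[W_xf(Z)]$ by more than $1/k$ with probability at most $1/16$. The median does so with probability at most $2^K16^{-K/2}=2^{-K}$.

Since $|\mathcal G|\le(3k)^d$, a union bound and Lemma 4.1 give $|\hat f-f|\le59/k$ on $\mathcal G$ with probability at least $1-\delta$. Clipping cannot increase the error, and passing to a nearest point adds at most $1/k$. The regret is at most twice the uniform error. The number of evaluations is $KT$, which satisfies the stated bound. ∎

### B.4 Proof of Lemma 4.4

**The bump.** Let $m\ge3$ be odd. By Bernstein's theorem and Hahn–Banach, there is a signed measure $\pi$ on $[-1,1]$ of total variation one that annihilates polynomials of degree less than $m$ and satisfies $\int|b|\,d\pi\ge c/m$.

Put $g(t)=\int\sigma(t-b)\,d\pi(b)$. Then $g$ vanishes outside $(-1,1)$, and $g(0)=\frac12\int|b|\,d\pi$. Since $g''=\pi$, the function $g$ is orthogonal to polynomials of degree at most $m-3$.

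Define $\beta(y)=\mathbb E\,g(w^\top y)$, with $w$ uniform on the unit sphere of $\mathbb R^m$. If $\|y\|_2\ge1$, the density of $w^\top y$ on $[-1,1]$ is proportional to $(\|y\|_2^2-t^2)^{(m-3)/2}$. This is a polynomial of degree $m-3$, so $\beta(y)=0$. Moreover, $\beta(0)\ge c/(2m)$, and the neurons of $\beta$ have total Euclidean weight at most one. Restricting to a subspace gives such a bump, with a smaller constant, for every $m\ge1$.

**Packing.** Take $m=\min\{d,\lceil\ln n\rceil\}\le2L$. Let the rows of $A\in\mathbb R^{m\times d}$ be the normalized indicators of disjoint blocks of $\lfloor d/m\rfloor$ coordinates. Put $Q=d^{-1/2}\mathcal X_1\subseteq\mathcal X_2$.

The set $AQ$ contains a cube of volume $(2/m)^{m/2}$, and the unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence $AQ$ contains at least $(6h)^{-m}$ points $y_j$ at pairwise distance at least $2h$. Choose

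$$h=\tfrac16(2n+3)^{-1/m}\ge c\,n^{-1/d}.$$

No two of the functions $f_j(x)=h\,\beta((Ax-y_j)/h)$ are nonzero at the same point. Discard the one that is nonzero at the origin, if any. At least $2n+2$ remain. Each lies in $\mathcal F_2$, with $a=0$, and has maximum at least $ch/m$ on $Q$.

The hiding argument gives the first bound. The other two follow by applying it to $\sqrt d\,f_j(x/\sqrt d)\in\mathcal F_2$ and to $f_j(x/\sqrt d)\in\mathcal F_1$. ∎

### B.5 Proof of Lemma 4.5

By Paturi's theorem and linear programming duality, there is $\psi:\{\pm1\}^m\to\mathbb R$ with

$$\sum_\tau|\psi(\tau)|=1,\qquad\sum_\tau\psi(\tau)\operatorname{sgn}\Big(\sum_i\tau_i\Big)\ge\frac13,$$

whose multilinear expansion contains only monomials of degree at least $\gamma m$.

Let $r=\lfloor d/m\rfloor$, and index $mr$ of the coordinates by $[m]\times[r]$. For $J\in[r]^m$ and $\tau\in\{\pm1\}^m$, put $w_{J,\tau}=\sum_i\tau_ie_{(i,J_i)}$ and $s_J=(s_{(i,J_i)})_{i\le m}$. Let $g(t)=\sigma(t+1)-\sigma(t-1)-1$ and $\eta=1/(12d)$. With $(G_0,G)$ standard normal in $\mathbb R^{1+d}$, define

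$$\phi_{J,\tau}(z)=\frac1m\,\mathbb E\,g\big((w_{J,\tau}+\eta G)^\top z+\eta G_0\big),\qquad F_s=r^{-m}\sum_{J,\tau}\psi(\tau\circ s_J)\,\phi_{J,\tau}.$$

**Norm and peak.** We have $|\phi_{J,\tau}|\le1/m$ and $\|\phi_{J,\tau}\|_{(1)}\le(1+2(m+\eta d))/m\le4$. Hence $\|F_s\|_{(1)}\le4$.

The number $w_{J,\tau}^\top s=\sum_i(\tau\circ s_J)_i$ is an odd integer, so $g$ returns its sign. At $z=s$, the Gaussian perturbation changes $g$ by at most $\eta\sqrt{d+1}\le1/12$ on average. Thus $F_s(s)\ge(1/3-1/12)/m=1/(4m)$.

**Smoothness.** Since $g(y)=\frac12\int_{-1}^1\operatorname{sgn}(y-t)\,dt$, we have

$$\phi_{J,\tau}(z)=\frac1m\int_{-1}^1\Big[\Phi\Big(\frac{w_{J,\tau}^\top z-t}{\eta\langle z\rangle}\Big)-\frac12\Big]dt,$$

where $\Phi$ is the normal distribution function. For $j\le3$, the $j$th derivative of the argument of $\Phi$ has norm at most $C\sqrt m\,\eta^{-1}\langle z\rangle^{-j}$. The derivatives of $\Phi$ are bounded, so the chain rule gives $[\phi_{J,\tau}]\le d^C$.

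**Second moments.** Let $D=\max_{J,\tau}|\nu(\phi_{J,\tau})|$. Then $\nu(F_s)$ is the average over $J$ of

$$X_J(s)=\sum_\tau\psi(\tau\circ s_J)\,\nu(\phi_{J,\tau}).$$

We have $|X_J|\le D$, and $X_J$ contains only monomials of degree at least $\gamma m$ in the variables $s_J$. If $J$ and $J'$ agree in fewer than $\gamma m$ places, then $X_J$ and $X_{J'}$ share no monomial, so $\mathbb E_sX_JX_{J'}=0$.

Independent uniform $J,J'$ agree in at least $\gamma m$ places with probability at most $2^mr^{-\gamma m}=\Delta$. Hence $\mathbb E_s\nu(F_s)^2\le\Delta D^2$. Finally, $D\le1/m$ for a unit point mass, and $D\le d^C\|\nu\|_*$ in general. ∎

### B.6 Proof of Lemma 4.6

Put $N=n+1$. In this proof, $|\cdot|$ is the Euclidean norm. The letter $P$ denotes quantities bounded by $n^C$, which may change between occurrences.

**Step 1: a fixed list of directions.** Let $\rho=1/(24N^2\sqrt d)$ and $I=\lceil d\log_2(3/\rho)\rceil$. Draw $N^2I$ independent uniform unit vectors $u_j$.

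For a fixed unit vector $y$, we have $\mathbb P(|u_j^\top y|\le4\rho)\le4\rho\sqrt d=1/(6N^2)$. This event occurs for at least $I$ indices with probability at most

$$\binom{N^2I}I(6N^2)^{-I}\le(e/6)^I<2^{-I}.$$

By a union bound over a $\rho$-net of the sphere, we can fix the $u_j$ so that every unit $y$ has $|u_j^\top y|<3\rho$ for fewer than $I$ indices. Define

$$\Omega_j=\{u_j+\rho(e+e'):e,e'\in\{0,e_1,\dots,e_d\}\},\qquad\Omega=\bigcup_j\Omega_j .$$

The set $\Omega$ has at most $P$ elements, all of length at most two. Any set $S$ of at most $N$ points has fewer than $N^2$ pairs. Hence there is an index $j$ with

$$|w^\top(z-z')|\ge\rho\,|z-z'|\qquad\text{for all }w\in\Omega_j\text{ and }z,z'\in S.\tag{7}$$

Writing $u=u_j$, we also have the identities

$$\rho\,y_i=(u+\rho e_i)^\top y-u^\top y,$$

$$2\rho^2y_iy_{i'}=((u+\rho e_i+\rho e_{i'})^\top y)^2-((u+\rho e_i)^\top y)^2-((u+\rho e_{i'})^\top y)^2+(u^\top y)^2 .$$

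So every monomial of degree $p\le2$ is a combination of the powers $(w^\top y)^p$, $w\in\Omega_j$, with coefficients at most $P$ in absolute value.

**Step 2: interpolation by ridge functions.** Let $\phi\in C^3$ be supported in the unit ball, with derivatives of orders $0$ to $3$ bounded by one. Let $S\subset\mathbb R^d$ have at most $N$ points. We claim that there are smooth functions $g_w$, supported in $[-7,7]$, with

$$\phi(z)=\sum_{w\in\Omega}g_w(w^\top z)\quad\text{for }z\in S,\qquad\sum_w\|g_w'''\|_\infty\le P.\tag{8}$$

Order the points of $S$. At level $l\ge0$, join two points if their distance is at most $2^{-l}/N$, and call the connected components clusters. A cluster $Q$ of level $l$ has diameter at most $2^{-l}$, and its distance from $S\setminus Q$ exceeds $2^{-l}/N$.

Let $z_Q$ be the first point of $Q$, and let $T_Q$ be the quadratic Taylor polynomial of $\phi$ at $z_Q$. At level zero, put $D_Q=T_Q$. Otherwise put $D_Q=T_Q-T_{Q^+}$, where $Q^+\supseteq Q$ is the cluster of the previous level. Clusters are eventually singletons, so summing over all levels gives

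$$\phi(z)=\sum_{Q\ni z}D_Q(z)\qquad\text{for }z\in S.$$

A point that is first in its cluster stays first at all later levels, and $D_Q=0$ if $z_Q=z_{Q^+}$. Hence at most $N$ of the $D_Q$ are nonzero. These have $|z_Q|\le2$, since otherwise both Taylor polynomials vanish.

Taylor's theorem gives $\|\nabla^pD_Q(z_Q)\|\le8\cdot2^{-l(3-p)}$ for $p\le2$. With $j$ as in (7), Step 1 lets us write

$$D_Q(z)=\sum_{w\in\Omega_j}\sum_{p=0}^2a_{Q,w,p}\,\big(w^\top(z-z_Q)\big)^p,\qquad|a_{Q,w,p}|\le P\,2^{-l(3-p)}.$$

Let $h=\rho2^{-l}/N$. Mollify the indicator of the $h/2$-neighborhood of $w^\top Q$ at scale $h/4$. The resulting function $\chi_{Q,w}$ equals one on $w^\top Q$ and vanishes at distance $h$ or more from this set. It satisfies $|\chi_{Q,w}^{(i)}|\le Ch^{-i}\le P2^{li}$ for $i\le3$. By (7), it vanishes on $w^\top(S\setminus Q)$. Set

$$g_w(t)=\sum_{Q:\,D_Q\ne0}\ \sum_{p=0}^2a_{Q,w,p}\,(t-w^\top z_Q)^p\,\chi_{Q,w}(t)$$

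for $w\in\Omega_j$, and $g_w=0$ otherwise. The identity in (8) then holds.

On the support of $\chi_{Q,w}$ we have $|t-w^\top z_Q|\le3\cdot2^{-l}$, and so $|t|\le7$. By Leibniz's rule, each summand has third derivative at most

$$P\sum_{i\le p}2^{-l(3-p)}\,2^{-l(p-i)}\,2^{l(3-i)}\le P .$$

This proves (8).

**Step 3: a process for the unit ball.** Take independent standard Brownian motions $B_w$ on $[-7,7]$ with $B_w(-7)=0$, and put

$$\Xi_0(z)=\sum_{w\in\Omega}\int_{-7}^7\sigma(w^\top z-b)\,B_w(b)\,db .$$

Then $\mathbb E\|\Xi_0\|_{(1)}\le P$. For $\nu$ supported on $S$, define

$$k_w(t)=\int_t^7\!\int\sigma(w^\top z-b)\,d\nu(z)\,db .$$

Use $g_w(t)=\int\sigma(t-b)g_w''(b)\,db$ and integrate by parts to obtain

$$\nu(\Xi_0)=\sum_w\int_{-7}^7k_w\,dB_w,\qquad\nu(\phi)=\sum_w\int_{-7}^7k_w\,g_w'''\,dt .$$

Thus $\operatorname{Var}\nu(\Xi_0)=\sum_w\|k_w\|_{L^2}^2$. For $\phi$ as in Step 2, (8) and Cauchy–Schwarz give

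$$|\nu(\phi)|\le P\sqrt{\operatorname{Var}\nu(\Xi_0)}.\tag{9}$$

**Step 4: all of $\mathbb R^d$.** Take independent copies $\Xi_i$ of $\Xi_0$ and an independent standard normal $G$. Define

$$\Xi(z)=G+\sum_{i\ge0}\big[\Xi_i(2^{-i}z)-\Xi_i(0)\big].$$

The $i$th summand has expected norm at most $2^{-i}P$. The series therefore converges in norm almost surely, and $\mathbb E\|\Xi\|_{(1)}\le P$.

Let $\nu$ have at most $n$ support points. Then $\nu'=\nu-\nu(1)\delta_0$ has at most $N$, and

$$\operatorname{Var}\nu(\Xi)=\nu(1)^2+\sum_i\operatorname{Var}\nu'\big(\Xi_i(2^{-i}\cdot)\big).$$

Fix a smooth radial function $\zeta$, with profile independent of $d$, that equals one for $|z|\le1/2$ and zero for $|z|\ge1$. Put $\zeta_0=\zeta$ and $\zeta_i(z)=\zeta(2^{-i}z)-\zeta(2^{1-i}z)$ for $i\ge1$. These functions sum to one, and at most two are nonzero at any point. For $i\ge1$, $\zeta_i$ is supported in $2^{i-2}\le|z|\le2^i$.

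Suppose $[\phi]\le1$. Each function $(\phi\zeta_i)(2^i\cdot)$ is then supported in the unit ball, with derivatives of orders $0$ to $3$ bounded by $C$. By (9), $|\nu'(\phi\zeta_i)|\le P\sqrt{\operatorname{Var}\nu(\Xi)}$. In the identity

$$\nu(\phi)=\nu(1)\phi(0)+\sum_i\nu'(\phi\zeta_i),$$

at most $2N$ terms of the sum are nonzero. Hence $\|\nu\|_*\le P\sqrt{\operatorname{Var}\nu(\Xi)}$. Dividing $\Xi$ by the bound on its expected norm completes the proof. ∎

### B.7 Proof of Proposition 4.7

Put $\kappa=1/(128m)$. We use the random objective

$$f=(F_s+\kappa\Xi)/5,$$

with $s$ uniform and independent of $\Xi$. By conditioning on the algorithm's randomness, we may assume it is deterministic. We may also assume it never repeats a point. Let $\mathbb P_s$ be the law of its observations given $s$, and let $\mathbb P_0$ be their law for the objective $\kappa\Xi/5$.

Given the points $z_1,\dots,z_t$, let $\sum_{i<t}a_i\Xi(z_i)$ be the best linear predictor of $\Xi(z_t)$. Put $\nu_t=\delta_{z_t}-\sum_{i<t}a_i\delta_{z_i}$. Let $v_t$ be the variance of $\nu_t(\Xi)$ with $\nu_t$ held fixed. It is positive by Lemma 4.6.

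Each point is a function of the earlier observations. By induction on $t$, conditioning on those observations is therefore ordinary Gaussian conditioning at the chosen points. Under both laws, the $t$th observation is conditionally normal with variance $\kappa^2v_t/25$, and the two conditional means differ by $\nu_t(F_s)/5$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_s)=\sum_{t=1}^n\mathbb E_0\,\frac{\nu_t(F_s)^2}{2\kappa^2v_t}.$$

The law $\mathbb P_0$ does not depend on $s$, so we can average over $s$ inside the expectation. Lemmas 4.5 and 4.6, with $m\le d\le n$, yield $\mathbb E_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le n^C\Delta$.

Under $\mathbb P_0$, the output $\hat x$ is independent of $s$. By Lemma 4.5, the event $F_s(\hat x)>1/(8m)$ then has probability at most $64\Delta$. By Pinsker's and Jensen's inequalities, its probability for the objective $f$ is at most

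$$64\Delta+\sqrt{n^C\Delta/2}\le\tfrac14,$$

provided $C_0$ is large enough. Markov's inequality gives $\mathbb P(\|\Xi\|_{(1)}>4)\le1/4$.

With probability at least $1/2$, neither event occurs. In that case $f\in\mathcal F_1$, and

$$5\big(f(s)-f(\hat x)\big)\ge\frac1{4m}-\frac1{8m}-8\kappa=\frac1{16m}.$$

Thus $\mathbb E[r_n\mathbf 1\{f\in\mathcal F_1\}]\ge1/(160m)$. Averaging over the algorithm's randomness shows that some member of $\mathcal F_1$ has at least this expected regret. ∎

### B.8 Proof of Theorem 4.8

**Upper bounds for $n\le e^d$.** Let $\mathcal X\subseteq\mathcal X_q$ be compact. Put $D=1$ if $q=2$, and $D=\ln(ed/L)$ if $q=1$. Take $k=\lfloor c_1L/D\rfloor$, with $c_1<1$ a small universal constant. If $k<2$, any output has regret at most $2\le CD/L$, and $\hat f=0$ has error at most one.

Otherwise, run Algorithm 1 with $\delta=1/k$. It uses at most $d\,(C_1/\theta)^{2k}$ evaluations, where we may take $C_1\ge e$. Since $d\le\sqrt n$, the budget is respected if

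$$k\ln(C_1/\theta)\le L/4 .$$

For $q=2$, this holds when $c_1$ is small. For $q=1$, the function $k\ln(C_1d/k)$ increases on $(0,d]$, so

$$k\ln\frac{C_1d}k\le\frac{c_1L}D\Big(\ln\frac{C_1}{c_1}+\ln D+\ln\frac dL\Big)\le c_1L\Big(2+\ln\frac{C_1}{c_1}\Big)\le\frac L4$$

when $c_1$ is small. By Proposition 4.3, the expected regret and the expected uniform error are at most $122/k\le CD/L$, with or without noise.

**Upper bounds for $n>e^d$.** The budget $\lfloor e^d\rfloor\ge d^2$ gives expected regret at most $C/d$, which suffices if $n\le18^d$. For larger $n$, use Algorithm 2. It makes at most $(3/h)^d(e^d+2)\le n$ evaluations. Each rescaled function lies in $\mathcal F_q$, by homogeneity of $\sigma$. The candidate from a cell containing a maximizer has expected regret at most $Ch/d$, and the returned point is at least as good.

For $(\mathcal F_2,\mathcal X_1)$, apply these bounds to $f(\sqrt d\,x)/\sqrt d\in\mathcal F_2$ on $d^{-1/2}\mathcal X_1\subseteq\mathcal X_2$.

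**Lower bounds.** Lemma 4.4 proves the first two bounds. It also proves the third when $d/L$ is below any fixed universal constant. Suppose then that $d/L$ is large, so that $L=\ln n$.

Put $C_2=\max\{1,2C_0/\gamma\}$, and let $m$ be the least odd integer with $m\ge C_2L/\ln(d/L)$. Since $L\ge2\ln d$, we have $m\le2C_2L/\ln(d/L)$. For $d/L$ large enough, it follows that $m\le L$ and $2\lfloor d/m\rfloor^{-\gamma}\le(d/L)^{-\gamma/2}$. Hence

$$\Delta\le(d/L)^{-\gamma m/2}\le n^{-C_0}.$$

Proposition 4.7 gives $R_n(\mathcal F_1,\mathcal X_1)\ge c\ln(ed/L)/L$.

These lower bounds apply to noisy evaluations, because an algorithm with exact evaluations can add the noise itself. They apply to uniform recovery, because maximizing a surrogate of error $\varepsilon$ over a fine net gives regret arbitrarily close to $2\varepsilon$, or smaller. ∎

### B.9 Proof of Corollary 4.9

Suppose $\mathcal K\subseteq U\mathcal X_q\subseteq D\mathcal K$ for a linear map $U$ and some $D\ge1$. Then $\|U^\top w\|_q\le D\max_{x\in\mathcal K}w^\top x$, so $y\mapsto f(Uy)/D$ belongs to $\mathcal F_q$.

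Run Algorithm 1 on this function over $\mathcal X_q\cap U^{-1}\mathcal K$, with $k=\lceil122D/\varepsilon\rceil$ and $\delta=1/k$. The image of its output under $U$ has expected regret at most $\varepsilon$.

John's theorem allows $q=2$ and $D=\sqrt d$, which gives $e^{O(\sqrt d/\varepsilon)}$ evaluations. For a zonoid, Talagrand's theorem allows $q=1$ and $D=2$ in dimension $O(d\ln d)$, which gives $d^{O(1/\varepsilon)}$. ∎
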